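# An Elementary Proof of the Spall–Cristion Convergence Theorem with Martingale-Difference Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*—Suppose that the parameters of a controller are tuned in closed loop by simultaneous perturbation stochastic approximation, with a loss function that changes over time. Spall and Cristion gave five conditions for almost sure convergence of the parameters. Their proof also uses the martingale-difference property of the gradient noise. This paper derives the same conclusion from that property and the first three conditions, which concern the gains, the second moments of the measurements, and the mean direction of the update. The proof sums one inequality twice. It needs no martingale convergence theorem, no auxiliary supermartingale, and no moment assumption on the initial parameter. The martingale property cannot simply be omitted. Without it, the three conditions still give convergence in probability, but a scalar example satisfies all five conditions and diverges on every sample path.

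*Index Terms*—Almost sure convergence, direct adaptive control, simultaneous perturbation stochastic approximation, time-varying loss.

## I. INTRODUCTION

When the equations of a system are unknown, the gradient of a control loss cannot be computed, and a controller has to be tuned from measured losses. Spall and Cristion [11] do this with the simultaneous perturbation stochastic approximation (SPSA) algorithm of Spall [10]. Their main theorem, the Proposition in [11, Sec. III-B], asserts almost sure (a.s.) convergence of the controller parameters under five conditions, C1)–C5). Its proof extends scalar arguments of Blum [2] and Evans and Weber [3]. After applying the martingale convergence theorem, it follows the signs of individual coordinates to show in turn that the error is bounded, that it has a limit, and that the limit is zero.

General results in stochastic approximation offer shorter routes. The best known goes back to Gladyshev [4] and applies the theorem of Robbins and Siegmund [9] to the squared error (see, e.g., Karandikar and Vidyasagar [5] for this approach to gradient-free methods). The application takes a few lines and already dispenses with C4) and C5). The work, however, lies in the cited theorem, which is proved by constructing a supermartingale, stopping it, and invoking Doob's convergence theorem (e.g., Weissmann [12, Th. 4.2.1]). Closest to the present paper is the approach of Neri *et al.* [6, Th. 2.8], which avoids Doob's theorem. They build a supermartingale from conditional tail sums of the noise, pass it through a concave function by Jensen's inequality, and apply Ville's maximal inequality.

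The proof here uses none of these constructions or theorems. We expand the squared error and sum the resulting inequality twice. The first sum shows that the iterates keep returning to any small ball around the solution. The second shows that, after a late return, they are unlikely ever to leave a somewhat larger ball. The plan of combining return with confinement is classical (see Wolfowitz [13] and Nevel'son and Has'minskii [7]). So are the ingredients: the first sum goes back to Robbins and Monro [8], and the second is the first-passage device behind the inequalities of Kolmogorov and Ville. Our contribution is to reduce the whole theorem of [11] to these two sums.

One point about the statement needs attention. The mean update in [11] is conditioned on the current iterate only, whereas the proof there treats the accumulated deviations from this mean as a martingale. We list that property as a hypothesis. This concedes nothing that could have been proved, since we show by example that the theorem is false if the property is left out.

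Section II reviews the control problem and the algorithm. Section III gives the conditions and the proof, and then establishes what remains true without the martingale property. Section IV presents the example, and Section V concludes.

## II. OVERVIEW OF THE CONTROL PROBLEM AND ALGORITHM

### A. The System and Loss Function

At time $k$, a function approximator with parameter $\theta\in\mathbb R^p$ produces a control $u_k$, and the system returns a measurement $y_{k+1}$. Performance is measured by a loss $L_k(\theta)$. A typical choice, for a target $t_{k+1}$, is

$$L_k(\theta)=E\big[(y_{k+1}-t_{k+1})^TA_k(y_{k+1}-t_{k+1})+u_k^TB_ku_k\big]. \tag{1}$$

In [11], the minimizers $\theta_k^*$ of $L_k$ are assumed to tend to a point $\theta^*$. Neither the form of the loss nor that of the system enters the convergence proof.

### B. The SPSA Recursion

From an arbitrary random vector $\hat\theta_0$, the estimates are generated by

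$$\hat\theta_k=\hat\theta_{k-1}-a_k\hat g_k. \tag{2}$$

Let $\Delta_k$ be a random perturbation vector with nonzero components, and let $\hat L_k^{(\pm)}$ be the losses observed at the parameter values $\hat\theta_{k-1}\pm c_k\Delta_k$. The two-measurement and one-measurement gradient approximations are, respectively,

$$\hat g_{k\ell}=\frac{\hat L_k^{(+)}-\hat L_k^{(-)}}{2c_k\Delta_{k\ell}}
\qquad\text{and}\qquad
\hat g_{k\ell}=\frac{\hat L_k^{(+)}}{c_k\Delta_{k\ell}},\qquad \ell=1,\dots,p. \tag{3}$$

The results of Section III cover both forms. As in [11], we put

$$\tilde\theta_k=\hat\theta_k-\theta^*,\qquad \bar g_k(\hat\theta_{k-1})=E[\hat g_k\mid\hat\theta_{k-1}]. \tag{4}$$

## III. CONVERGENCE OF THE PARAMETER ESTIMATE

Section III-A lists the conditions, and Section III-B contains the complete proof of the theorem. Section III-C comments on the proof and on the role of each condition.

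### A. The Regularity Conditions

All norms on $\mathbb R^p$ are equivalent, so we take $\|\cdot\|$ to be Euclidean. The conditions of [11] are as follows.

- **C1)** The gains $a_k,c_k$ are positive and tend to zero, with $\sum_k a_k=\infty$ and $\sum_k(a_k/c_k)^2<\infty$.
- **C2)** The law of $\Delta_k$ is symmetric about zero. There is a constant $C$ such that $E[(\hat L_k^{(\pm)}/\Delta_{k\ell})^2]\le C$ for all $k,\ell$ and each measurement used in (3).¹
- **C3)** There is a $K<\infty$ such that for every $\rho>0$ there are numbers $\delta_k(\rho)>0$ with $\sum_k a_k\delta_k(\rho)=\infty$ and
$$(\theta-\theta^*)^T\bar g_k(\theta)\ge\delta_k(\rho)\qquad\text{whenever } k\ge K \text{ and } \|\theta-\theta^*\|\ge\rho .$$
- **C4)** For every $i$ and $\rho>0$, given that $|\tilde\theta_{ki}|\ge\rho$ for all $k$, there is probability zero that $\bar g_{ki}(\hat\theta_{k-1})$ is both nonnegative infinitely often and negative infinitely often.
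- **C5)** For every $\eta>0$ and nonempty $S\subseteq\{1,\dots,p\}$, there is a $\rho'>\eta$ such that
$$\limsup_{k\to\infty}\left|\frac{\sum_{i\notin S}(\theta-\theta^*)_i\,\bar g_{ki}(\theta)}{\sum_{i\in S}(\theta-\theta^*)_i\,\bar g_{ki}(\theta)}\right|<1$$
whenever $|(\theta-\theta^*)_i|$ is at least $\rho'$ for $i\in S$ and less than $\eta$ for $i\notin S$.

Let $\mathcal F_k$ represent the history through step $k$. Any increasing sequence of $\sigma$-fields for which $\hat\theta_k$ is $\mathcal F_k$-measurable will do. The martingale property is

- **M)** $E[\hat g_k\mid\mathcal F_{k-1}]=\bar g_k(\hat\theta_{k-1})$ a.s. for every $k$.

This says exactly that the sums $\sum_{j\le k}a_j(\hat g_j-\bar g_j(\hat\theta_{j-1}))$ form a martingale relative to the history, which is the property used between (8) and (9) of [11]. It is automatic if the conditioning in (4) is understood to include the past.

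> ¹ The bound is displayed in [11] for $\hat L_k^{(+)}$. With two measurements, the variance estimate in [11] needs it for both, and so does the theorem. For instance, take $p=1$, $\theta^*=0$, $\hat L_k^{(+)}=0$, and $\hat L_k^{(-)}=2c_k\Delta_k(\zeta_k-\hat\theta_{k-1})/a_k$, where $\zeta_k$ is standard normal and independent of the past. Then $\bar g_k(\theta)=\theta/a_k$, and C3)–C5) and M) hold, but $\hat\theta_k=\zeta_k$ does not converge.

### B. The Convergence Result

The following proposition contains the theorem of [11], with its martingale property made explicit. It does not require C4), C5), or $\theta_k^*\to\theta^*$. We write $E[X;B]$ for $E[X1_B]$.

*Proposition 1:* If C1)–C3) and M) hold, then

$$\hat\theta_k\to\theta^*\quad\text{a.s.} \tag{5}$$

*Proof:* We derive one inequality and use it in two parts. Put

$$V_k=\|\tilde\theta_k\|^2,\qquad H_k=2a_k\tilde\theta_{k-1}^TE[\hat g_k\mid\mathcal F_{k-1}],\qquad e_k=a_k^2E\|\hat g_k\|^2 .$$

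By C2), $e_k\le pC(a_k/c_k)^2$. By C1), the tails $s_n=\sum_{k>n}e_k$ are therefore finite and tend to zero. Fix $0<\rho<1$. For $k>K$, C3) and M) give

$$H_k\ge0,\qquad\text{and}\qquad H_k\ge2a_k\delta_k(\rho)\ \text{ when } V_{k-1}\ge\rho^2. \tag{6}$$

From (2), $V_k-V_{k-1}+2a_k\tilde\theta_{k-1}^T\hat g_k=a_k^2\|\hat g_k\|^2$. If $B\in\mathcal F_{k-1}$ and $V_{k-1}$ is integrable on $B$, then so is every term of this identity, by the Cauchy–Schwarz inequality. Conditioning on $\mathcal F_{k-1}$ then gives

$$E[V_k-V_{k-1}+H_k;\,B]\le e_k. \tag{7}$$

*Part 1 (return):* Take $B=\{V_K\le R\}$. Applying (7) successively for $k=K+1,K+2,\dots$ and adding, we obtain

$$E\Big[\sum_{k>K}H_k;\,B\Big]\le R+s_K<\infty .$$

Since $R$ is arbitrary, $\sum_{k>K}H_k<\infty$ a.s. Because $\sum_k a_k\delta_k(\rho)=\infty$, it follows from (6) that a.s. $V_k<\rho^2$ for infinitely many $k$.

*Part 2 (confinement):* Choose $n\ge K$ with $s_n\le\rho^2$. Let $\sigma$ be the first $k\ge n$ with $V_k<\rho^2$, which is a.s. finite by Part 1. Let $\tau$ be the first $k>\sigma$ with $V_k>\rho$, and set $\tau=\infty$ if there is none. For every $m>n$,

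$$\rho\,1_{\{\tau\le m\}}\le\rho^2+\sum_{k=n+1}^m(V_k-V_{k-1})\,1_{\{\sigma<k\le\tau\}}. \tag{8}$$

Indeed, if $\sigma<m$ the sum telescopes to $V_{\min(\tau,m)}-V_\sigma$, and otherwise both the sum and the left side vanish.

The event $\{\sigma<k\le\tau\}$ belongs to $\mathcal F_{k-1}$, and on it $V_{k-1}\le\rho$ and $H_k\ge0$. By (7), the $k$th term of the sum has mean at most $e_k$. Taking expectations in (8) and letting $m\to\infty$ gives $\rho P(\tau<\infty)\le\rho^2+s_n\le2\rho^2$. Hence

$$P\Big(\limsup_{k\to\infty}V_k>\rho\Big)\le P(\tau<\infty)\le2\rho .$$

Letting $\rho\downarrow0$ proves (5). $\square$

### C. Comments on the Proof and the Conditions

The proofs in [11] and through [9] first show that the error, or its norm, has some limit, and identify the limit afterward. The existence of an unidentified limit is what calls for a martingale convergence theorem, and that step does not occur above. Relative to [6], there are two savings. First, the noise is summed after expectations are taken, so no compensating process is needed. Second, Part 2 starts at a time when the error is small on the path itself, so no transformed error has to be made small in mean. (The results of [6] and [9] do, of course, cover many other recursions.)

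From C1) we used only the positivity of the gains and $\sum_k(a_k/c_k)^2<\infty$, and from C2) only the moment bound. The assumption $\theta_k^*\to\theta^*$ serves to interpret the point $\theta^*$ in C3) as the limiting optimal parameter.

The proof also shows where the history matters. Inequality (7) does not depend on M), and Part 2 needs the sign of $H_k$ only near $\theta^*$. The conclusion of Part 1 can be reached with no assumption on the history, as we now show.

*Proposition 2:* If C1)–C3) hold, then $\hat\theta_k\to\theta^*$ in probability. The convergence is a.s. if, in addition, there is an $r>0$ such that for all sufficiently large $k$,

$$\tilde\theta_{k-1}^TE[\hat g_k\mid\mathcal F_{k-1}]\ge0\quad\text{a.s. on }\{\|\tilde\theta_{k-1}\|\le r\}.$$

*Proof:* Keep the notation above, and put $w_k(R)=E\min(V_k,R)$ for $R>0$. Pointwise,

$$\min(V_k,R)-\min(V_{k-1},R)\le(V_k-V_{k-1})1_{\{V_{k-1}\le R\}}.$$

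The indicator depends only on $\hat\theta_{k-1}$. Expanding the square and conditioning on $\hat\theta_{k-1}$, we find from C3) that for $k>K$ and $\rho>0$,

$$w_k(R)-w_{k-1}(R)\le e_k-2a_k\delta_k(\rho)\,P(\rho^2\le V_{k-1}\le R). \tag{9}$$

Summing (9) shows that $w_m(R)\le w_n(R)+s_n$ for $m\ge n\ge K$, and that $\liminf_nP(\rho^2\le V_n\le R)=0$. We also have

$$w_n(1)\le\rho^2+P(\rho^2\le V_n\le R)+w_n(R)/R .$$

Together, these facts give

$$\limsup_{m\to\infty}w_m(1)\le\liminf_{n\to\infty}w_n(1)\le\rho^2+\frac{w_K(R)+s_K}{R}.$$

By dominated convergence, $w_K(R)/R\to0$ as $R\to\infty$. Since $\rho$ is arbitrary, $w_m(1)\to0$, which is convergence in probability.

In particular, $P(V_k\ge\rho^2\text{ for all }k\ge n)=0$ for each $n$, which is the conclusion of Part 1 above. Under the additional hypothesis, Part 2 applies unchanged for $\rho<\min(1,r^2)$ and $n$ sufficiently large. $\square$

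## IV. AN EXAMPLE WITHOUT THE MARTINGALE PROPERTY

This section shows that M) does not follow from C1)–C5) and cannot simply be deleted. It is not needed for the proofs above. Conditioning on one past value is known to be weaker than conditioning on the whole past (see, e.g., Berman [1]). The construction adapts the familiar sliding bump that converges in probability but not a.s. Given only the height of the bump, rising and falling are equally likely, although the history reveals the direction.

*Proposition 3:* There is a scalar control problem with loss (1), using the two-measurement form of (3), in which C1)–C5) hold with $\bar g_k$ as in (4) and $\theta_k^*=\theta^*=0$ for all $k$, but $\hat\theta_k$ diverges on every sample path.

*Proof:* We construct the intended path, realize it by SPSA, and check the conditions.

*Part 1 (the path):* Divide the steps $k\ge1$ into consecutive blocks, one for each $n=2,4,8,\dots$. The block for $n$ has $N+1$ steps, where $N=n^2$. On the integers modulo $N$, let $f(i)=\max(0,1-|i|/n)$, where $|i|$ is the cyclic distance to zero. Draw $U$ uniformly modulo $N$ and a fair sign $\xi$, independently of each other and of the other blocks. Set $x_0=0$. If the block consists of steps $T+1,\dots,T+N+1$, put $b_t=2-t/N$ and

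$$x_{T+t}=\xi\,b_t\,f(U+t)\quad(1\le t\le N),\qquad x_{T+N+1}=0. \tag{10}$$

In each block, $U+t\equiv0$ for some $t$, and then $|x_{T+t}|\ge1$. Each block also ends at zero. Hence $x_k$ diverges on every path.

*Part 2 (the system):* Take $c_k=n^{-1/8}$ throughout the block. Take $a_k=n^{-1/4}$ at its first and last steps, and $a_k=n^{-5/4}$ at its interior steps. With $D_k=x_k-x_{k-1}$, define the disturbance $z_k$, the system, and the controller by

$$z_k=x_{k-1}+D_k/a_k,\qquad y_{k+1}=u_k-z_k,\qquad u_k=\theta .$$

Use (1) with target zero, $A_k=1/2$, and $B_k=0$. The sign $\xi$ makes $Ez_k=0$, so $L_k(\theta)=(\theta^2+Ez_k^2)/2$ and $\theta_k^*=0$.

Let the $\Delta_k$ be fair signs, independent of each other and of the disturbances. Let both trial controls at step $k$ meet the same $z_k$, as in the case of a resettable system allowed in [11]. Then

$$\hat L_k^{(\pm)}=\tfrac12(\hat\theta_{k-1}\pm c_k\Delta_k-z_k)^2,\qquad \hat g_k=\hat\theta_{k-1}-z_k .$$

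Starting from $\hat\theta_0=0$, induction in (2) gives $\hat\theta_k=x_k$ and $a_k\hat g_k=-D_k$.

*Part 3 (the conditions):* The gains tend to zero. Each block contributes at least $1$ to $\sum a_k$ and at most $3n^{-1/4}$ to $\sum(a_k/c_k)^2$. Since $n$ runs through the powers of two, C1) holds.

At every step, $D_k\ne0$ for at most $2n$ of the $N$ values of $U$, and so with probability at most $2/n$. We have $|D_k|\le2$ at the first and last steps, and $|D_k|\le2/n+1/N\le3/n$ at interior steps. In both cases $E(D_k/a_k)^4\le162$. Since $\hat L_k^{(\pm)}=\frac12(\pm c_k\Delta_k-D_k/a_k)^2$ and $c_k\le1$, C2) holds.

For C3), we show that at every step of the block and for every $\theta\ne0$,

$$a_k\,\theta\,\bar g_k(\theta)\ge\theta^2/(2N). \tag{11}$$

At values $\theta$ that $x_{k-1}$ does not take, (4) leaves $\bar g_k$ unspecified. There we assign it the true gradient $\theta$, and (11) holds because $a_k\ge1/(2N)$. This covers all $\theta\neq0$ at the first step. At values that $x_{k-1}$ does take,

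$$a_k\bar g_k(\theta)=\theta-E[x_k\mid x_{k-1}=\theta].$$

At the last step $x_k=0$, so (11) is immediate. At an interior step $k=T+t$, the value $x_{k-1}=\theta\ne0$ determines $\xi$ and $d=|U+t-1|<n$. If $d\ge1$, the positions $U+t-1\equiv\pm d$ are equally likely, so $f(U+t)$ has conditional mean $1-d/n=f(U+t-1)$. If $d=0$, then $f(U+t)<f(U+t-1)$. In either case,

$$\theta\,E[x_k\mid x_{k-1}=\theta]\le\theta^2\,\frac{b_t}{b_{t-1}}\le\theta^2\Big(1-\frac1{2N}\Big),$$

which proves (11). We may thus take $\delta_k(\rho)=\rho^2/(2Na_k)$. Each block contributes at least $\rho^2/2$ to $\sum a_k\delta_k(\rho)$, so C3) holds.

Every path returns to zero in each block, so the conditioning event in C4) is empty and C4) is vacuous. (A null conditioning event has to be allowed in C4), since the event is null whenever (5) holds.) Finally, $p=1$, so the numerator in C5) is an empty sum, while the denominator is positive by (11). Thus C5) holds. $\square$

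## V. SUMMARY AND CONCLUSIONS

Under C1)–C3) and the martingale-difference property used in [11], both forms of SPSA converge a.s. from any initial distribution. The proof consists of inequality (7), summed once to obtain returns to a small ball and once to bound the probability of escape. Without the martingale property, C1)–C3) give convergence in probability, and adding C4) and C5) does not restore a.s. convergence. What does restore it is that, near $\theta^*$, the mean update given the history does not point outward. It would be useful to identify classes of systems with memory, operated without resetting, for which this local condition can be verified.

## REFERENCES

[1] J. Berman, "An example of a weak martingale," *Ann. Probab.*, vol. 4, pp. 107–108, 1976.

[2] J. R. Blum, "Approximation methods which converge with probability one," *Ann. Math. Stat.*, vol. 25, pp. 382–386, 1954.

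[3] S. N. Evans and N. C. Weber, "On the almost sure convergence of a general stochastic approximation procedure," *Bull. Austral. Math. Soc.*, vol. 34, pp. 335–342, 1986.

[4] E. G. Gladyshev, "On stochastic approximation," *Theory Probab. Appl.*, vol. 10, pp. 275–278, 1965.

[5] R. L. Karandikar and M. Vidyasagar, "Convergence rates for stochastic approximation: Biased noise with unbounded variance, and applications," arXiv:2312.02828.

[6] M. Neri, N. Pischke, and T. Powell, "An abstract effective convergence theorem for stochastic processes, with applications to stochastic approximation," arXiv:2504.12922, version of May 2026.

[7] M. B. Nevel'son and R. Z. Has'minskii, *Stochastic Approximation and Recursive Estimation*. Providence, RI: Amer. Math. Soc., 1976.

[8] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Stat.*, vol. 22, pp. 400–407, 1951.

[9] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, J. S. Rustagi, Ed. New York: Academic, 1971, pp. 233–257.

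[10] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Automat. Contr.*, vol. 37, pp. 332–341, 1992.

[11] J. C. Spall and J. A. Cristion, "Model-free control of nonlinear stochastic systems with discrete-time measurements," *IEEE Trans. Automat. Contr.*, vol. 43, pp. 1198–1210, 1998.

[12] S. Weissmann, "Introduction to stochastic gradient methods," arXiv:2606.03953, 2026.

[13] J. Wolfowitz, "On stochastic approximation methods," *Ann. Math. Stat.*, vol. 27, pp. 1151–1156, 1956.
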